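# Converse Limit Theorems for the Deviatile and for Coherent Measures of Extreme Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For heavy-tailed risks, the adjusted standard-deviatile, the expectile and many other risk measures are asymptotically proportional to the Value-at-Risk. This paper proves the converse. First, we establish a nonlinear version of the Drasin–Shea theorem: for any risk measure governed by a rearrangement-invariant norm, proportionality with a constant below a critical value forces regular variation. The critical value is infinite for the deviatile, and the conclusion can fail at a finite critical value. Next, for every law-invariant coherent risk measure that is finite on some Pareto law, we show that the limiting probability of exceeding its tail version characterizes the Fréchet, Gumbel and Weibull domains of attraction. The same holds for the empirical exceedance frequency, which gives a counterpart, for all three domains, of Mason's theorem on the Hill estimator.

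## 1 Introduction

Let $X$ be a loss with distribution function $F=1-\overline F$ and Value-at-Risk (VaR) $q_\tau=\inf\{x:F(x)\ge\tau\}$. The adjusted standard-deviatile, or deviatile, is defined by
$$
dev_\tau^2(X)=\min_{x\in\mathbb R}\Big\{\frac{\tau}{1-\tau}E(X-x)_+^2+E(X-x)_-^2\Big\},\tag{1}
$$
and the minimizer is the expectile $e_\tau$. Chen, Mao and Yang (2024) introduced it by rescaling the variantile of Frongillo and Kash (2021). They proved that if the tail quantile function is regularly varying with index $\gamma\in(0,1/2)$, then as $\tau\uparrow1$,
$$
dev_\tau(X)\sim\beta_\gamma q_\tau,\qquad \beta_\gamma=\frac{(\gamma^{-1}-1)^{-\gamma}}{\sqrt{1-2\gamma}}.\tag{2}
$$
Both of their estimators rest on (2). Expansions of the same kind underlie much of the estimation of extreme risk measures; see, for example, Tang and Yang (2012), Bellini et al. (2014) and Daouia et al. (2018).

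These results give a sufficient condition for replacing a risk measure by a multiple of VaR. They do not say for which distributions the replacement is valid, and the answer need not be regular variation. For example, if $q_{1-1/t}=2^{\gamma\lceil\log_2t\rceil}$, then the tail median $q_{(1+\tau)/2}$ equals $2^\gamma q_\tau$ at every level, although the tail is not regularly varying.

In this paper, we show that subadditivity excludes such examples. Theorem 1 proves that proportionality to VaR is equivalent to regular variation for a class that contains the deviatile, the expectile, the power Haezendonck–Goovaerts risk measures and the tail risk measures with a coherent generator. It imposes no regularity on $F$, and Theorem 2 shows that its one restriction on the limit cannot be dropped. Theorems 3 and 4 replace the ratio by an exceedance probability and thereby reach all three domains of attraction. In the simplest case, $F$ is in a domain of attraction with index below one if and only if the fraction of the top observations that exceed their own average converges to a constant in $(0,1)$.

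The closest earlier results are linear. For the Expected Shortfall (ES), the converse of the expansion is Karamata's theorem. For a Mellin convolution with a nonnegative kernel, it is the theorem of Drasin and Shea (1976), extended to signed kernels by Jordan (1974) and Bingham and Inoue (2000); see Chapter 5 of Bingham et al. (1987). Their proofs solve a convolution equation by transform methods. The deviatile is a supremum of convolutions whose optimal kernel depends on the level and on $F$, so these methods do not apply. We keep the Pólya peaks of Drasin and Shea (1972) and replace the transform by a maximum principle, in the spirit of the sliding method of Berestycki and Nirenberg (1991).

A scalar criterion for the domains of attraction, based on two moments of the excess, goes back to de Haan (1970). For ES, our exceedance criterion concerns the probability equivalent level (PELVE) of Li and Wang (2023). Sufficient conditions for its convergence are given there and in Assa et al. (2022). On the statistical side, Mason (1982) proved that consistency of the Hill estimator characterizes the Fréchet domain, and Lô (1992) treated all three domains with a vector of several statistics. To our knowledge, no converse was available for general coherent risk measures.

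Section 2 sets up the class of risk measures. Section 3 states the converse theorems, Section 4 turns to estimation, and Section 5 concludes. The Appendix contains the proofs.

## 2 Preliminaries on RV, MDA and Tail Norms

We write $t=1/(1-\tau)$ and $U(t)=q_{1-1/t}$ for $t>1$. Let $U_+=\max(U,0)$ on $(1,\infty)$ and $U_+=0$ on $(0,1]$. Put $\Psi_\gamma(z)=(e^{\gamma z}-1)/\gamma$, with $\Psi_0(z)=z$.

**Definition 1.** We write $U\in\mathrm{RV}_\gamma$ if $U$ is eventually positive and $U(tx)/U(t)\to x^\gamma$ for all $x>0$. We write $F\in\mathrm{MDA}(\gamma)$ if, for some positive function $a_0$,
$$
\frac{U(te^z)-U(t)}{a_0(t)}\to\Psi_\gamma(z),\qquad z\in\mathbb R,\quad t\to\infty .
$$

The second condition says that $F$ is in the max-domain of attraction with index $\gamma$ (de Haan and Ferreira, 2006, Theorem 1.1.6).

Let $\mathcal M$ be the set of nonincreasing functions from $(0,\infty)$ to $[0,\infty)$.

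**Definition 2.** A *tail norm* is a functional
$$
N(g)=\sup_{\phi\in\Phi}\int_0^\infty\phi(s)g(s)\,ds,\qquad g\in\mathcal M,
$$
where $\Phi\subset\mathcal M$ and $0<N(1)<\infty$. Its value for $X$ at level $\tau$ is $N_t=N\big(s\mapsto U_+(t/s)\big)$. We set
$$
\beta(\gamma)=N(s^{-\gamma}),\qquad b=\sup\{\gamma\ge0:\beta(\gamma)<\infty\}.
$$

The function $\beta$ is convex, so it is finite on $[0,b)$. Also $b\le1$. Every rearrangement-invariant Banach function norm on $(0,\infty)$ that is finite on constants is a tail norm (Bennett and Sharpley, 1988, Section 2.4). The table gives four examples. The last is the Haezendonck–Goovaerts risk measure $HG_\tau=\min_x\{x+(tE(X-x)_+^p)^{1/p}\}$ with $p>1$.

| Risk measure | Weights $\phi\in\Phi$ | $b$ |
|---|---|---|
| $\mathrm{ES}_\tau$ | $\phi=1_{(0,1)}$ | $1$ |
| $e_\tau$ | $\phi=1_{(0,\kappa)}/(1+\kappa)$, $\kappa>0$ | $1$ |
| $dev_\tau$ | $\Vert\phi\Vert_1^2+\Vert\phi\Vert_2^2\le1$ | $1/2$ |
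| $HG_\tau$ | $\Vert\phi\Vert_1\le1$ and $\Vert\phi\Vert_{p/(p-1)}\le1$ | $1/p$ |

**Proposition 1.** *In each row, $\beta(b)=\infty$. If $X$ is unbounded above and $E|X|^{1/b}<\infty$, then the risk measure is asymptotically equivalent to $N_t$. For the deviatile, $\beta(\gamma)=\beta_\gamma$ on $[0,1/2)$, where $\beta_0=1$.*

## 3 Converses of the Asymptotic Expansions

### 3.1 Ratio to VaR

**Theorem 1.** *Let $N$ be a tail norm, let $\Pr(X>0)>0$, and let $0<c<\beta(b)$. Then*
$$
N_t/U(t)\to c\qquad(t\to\infty)
$$
*if and only if $U\in\mathrm{RV}_\gamma$ for some $\gamma\in[0,b)$ with $\beta(\gamma)=c$. This equation has at most two solutions.*

When $\Phi$ has one element, this is essentially a case of the Drasin–Shea theorem. Since $N_t\ge N(1_{(0,1)})U(t)$, the limit is never zero. Proposition 1 therefore gives the converse of (2).

**Corollary 1.** *Let $X$ have finite variance and be unbounded above. Then $dev_\tau(X)/q_\tau$ has a finite limit if and only if $U\in\mathrm{RV}_\gamma$ for some $0\le\gamma<1/2$, and the limit is then $\beta_\gamma$. Under the conditions of Proposition 1, the same holds for the other three risk measures, with $0\le\gamma<b$ and limit $\beta(\gamma)$.*

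The function $\beta_\gamma$ falls from $1$ to about $0.897$, at $\gamma\approx0.090$, and then rises to infinity. Hence no smaller limit can occur, and a limit above $1$ identifies the index. The relation $dev_\tau\sim q_\tau$ holds exactly when $U$ is regularly varying with index $0$ or $\gamma^*\approx0.2135$, the crossing point found by Chen, Mao and Yang (2024). In particular, a tail cannot keep a convergent ratio while alternating between two indices with the same value of $\beta_\gamma$.

Next, we show that the restriction $c<\beta(b)$ is sharp.

**Theorem 2.** *There are a tail norm with $b=1/2$ and $\beta(b)=1$, and a positive risk $X$, such that $N_t/U(t)\to1$ while $U$ is not regularly varying.*

### 3.2 Exceedance probability

The ratio to VaR does not distinguish between light tails, so we now use a quantity that is invariant under location and scale. Every law-invariant coherent risk measure on the bounded random variables of a standard atomless space has the form
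$$
\mathcal R(Y)=\sup_{\phi\in\Phi}\int_0^1\phi(s)\,q_{1-s}(Y)\,ds,
$$
where $\Phi$ is a set of nonincreasing probability densities on $(0,1)$ (Kusuoka, 2001; Jouini et al., 2006). We use this formula for all $Y$ that are bounded below. The tail risk measure generated by $\mathcal R$, in the sense of Liu and Wang (2021), is
$$
\mathcal R_\tau(X)=\sup_{\phi\in\Phi}\int_0^1\phi(s)\,U(t/s)\,ds .
$$

The set $\Phi$ defines a tail norm, and $b>0$ means that $\mathcal R$ is finite on some Pareto law. Let $Y_\gamma$ be the generalized Pareto variable obtained by applying $\Psi_\gamma$ to a standard exponential variable, and put
$$
\Lambda(\gamma)=\Pr\big(Y_\gamma>\mathcal R(Y_\gamma)\big).
$$

**Theorem 3.** *Let $\mathcal R$ be a law-invariant coherent risk measure with $b>0$. Then $\Lambda$ is continuous and strictly decreasing on $(-\infty,b)$. For every distribution $F$ and every $\gamma<b$, we have $F\in\mathrm{MDA}(\gamma)$ if and only if*
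$$
\frac{\Pr\big(X>\mathcal R_\tau(X)\big)}{1-\tau}\to\Lambda(\gamma)\qquad(\tau\uparrow1).\tag{3}
$$

Subadditivity is again essential: for the median, the ratio in (3) is $1/2$ for every continuous $F$.

When $\mathcal R$ is the mean, $\mathcal R_\tau=\mathrm{ES}_\tau$, and $\Lambda(\gamma)=(1-\gamma)^{1/\gamma}$ maps $(-\infty,1)$ onto $(0,1)$, with $\Lambda(0)=1/e$. For a continuous and strictly increasing quantile function, the ratio in (3) is then the reciprocal of the dual PELVE of Assa et al. (2022). They found that a constant PELVE does not force a generalized Pareto law. Theorem 3 shows that the asymptotic statement is true: the dual PELVE has a limit in $(1,\infty)$ exactly when $F\in\mathrm{MDA}(\gamma)$ for some $\gamma<1$.

## 4 Estimation

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. sample from $F$. Fix one sequence of integers $k=k_n$ with
$$
k_n\to\infty,\qquad k_n/n\to0,\qquad k_{n+1}/k_n\to1,\tag{4}
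$$
and let $\tau_n=1-k/n$.

### 4.1 The deviatile

The intermediate-level estimator of Chen, Mao and Yang (2024) is $\beta_{\widehat\gamma}X_{n-k,n}$. The next result shows that no convergent multiplier can make such an estimator consistent beyond regular variation.

**Corollary 2.** *Let $X$ have finite variance and be unbounded above. Let $\widehat c_n$ be any statistics that converge in probability to $c\in(0,\infty)$. Then $\widehat c_nX_{n-k,n}/dev_{\tau_n}\to1$ in probability if and only if $U\in\mathrm{RV}_\gamma$ for some $\gamma\in[0,1/2)$ with $\beta_\gamma=c$.*

### 4.2 The extreme value index

Let $\widehat{\mathcal R}_n$ be the value of $\mathcal R$ at the empirical distribution of the $k$ largest observations, and let
$$
\widehat\lambda_n=\frac1k\sum_{i=1}^n1\{X_i>\widehat{\mathcal R}_n\}.
$$

**Theorem 4.** *Let $\mathcal R$ be a law-invariant coherent risk measure with $b>0$, and let $\gamma<b$. For every distribution $F$, we have $\widehat\lambda_n\to\Lambda(\gamma)$ in probability if and only if $F\in\mathrm{MDA}(\gamma)$.*

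Thus each such risk measure yields a location- and scale-invariant estimator $\Lambda^{-1}(\widehat\lambda_n)$ whose consistency is equivalent to the domain of attraction condition. Neither continuity of $F$ nor any moment is assumed. Taking the mean gives the following result.

**Corollary 3.** *The fraction of the $k$ largest observations that exceed their own average converges in probability to a constant in $(0,1)$ if and only if $F\in\mathrm{MDA}(\gamma)$ for some $\gamma<1$. The constant is $(1-\gamma)^{1/\gamma}$.*

## 5 Conclusion

Regular variation is necessary, as well as sufficient, for the first-order expansion of the deviatile. The same is true for every tail norm below its critical constant. For coherent risk measures that are finite on some Pareto law, one exceedance probability, or its empirical version, determines the domain of attraction. Converses of the second-order expansions, and versions of Theorem 4 under serial dependence, are not treated here.

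## Appendix

We use two inequalities throughout. A change of variable and the monotonicity of $\phi$ give
$$
N_t\le N_{tx}\le xN_t,\qquad x\ge1.\tag{5}
$$
For $0\le\gamma_1<\gamma_2<b$ and $\phi\in\Phi$,
$$
\int_0^\delta\phi(s)s^{-\gamma_1}ds\le\delta^{\gamma_2-\gamma_1}\beta(\gamma_2).\tag{6}
$$

**Lemma 1.** *Let $0\le\gamma_1<b$, and let $g\in\mathcal M$ be continuous with $g(s)\le Cs^{-\gamma_1}$ on $(0,1]$.*

*(a) If $g_n\in\mathcal M$ satisfy the same bound and $g_n\to g$ pointwise, then $N(g_n)\to N(g)$.*

*(b) There are $m\ge0$ and a pointwise limit $\phi$ of elements of $\Phi$ such that $T(f)=\int\phi f+mf(\infty)$ satisfies $T\le N$ on $\mathcal M$ and $T(g)=N(g)$.*

*(c) The function $\beta$ is strictly convex on $[0,b)$.*

*Proof.* (a) Fatou's lemma gives $\liminf N(g_n)\ge N(g)$. By monotonicity, $g_n\to g$ locally uniformly. Given $\varepsilon,\delta>0$, choose $M$ with $g(M)\le g(\infty)+\varepsilon$. Since $g_n\le g_n(M)$ on $[M,\infty)$, we have $g_n\le g+2\varepsilon$ on $[\delta,\infty)$ for large $n$. By (6),
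$$
\limsup N(g_n)\le N(g)+2\varepsilon N(1)+C\delta^{\gamma_2-\gamma_1}\beta(\gamma_2).
$$
Let $\varepsilon,\delta\to0$.

(b) Take $\phi_j\in\Phi$ with $\int\phi_jg\to N(g)$. Since $\phi_j(s)\le N(1)/s$, Helly's theorem gives a subsequence along which $\phi_j\to\phi$ pointwise and $\int\phi_j\to\int\phi+m$, where $m\ge0$. Write
$$
\int\phi_jf=\int\phi_j\,(f-f(\infty))+f(\infty)\int\phi_j .
$$
Fatou's lemma gives $T(f)\le N(f)$. For $f=g$, the first integral on the right converges to $\int\phi\,(g-g(\infty))$. Indeed, its part over $(0,\delta)$ is uniformly small by (6), its part over $(M,\infty)$ is at most $(g(M)-g(\infty))N(1)$, and bounded convergence applies in between.

(c) Apply (b) to $g=s^{-\gamma}$ with $0<\gamma<b$. Then $\int\phi s^{-\gamma}=\beta(\gamma)>0$, so $\nu\mapsto\int\phi s^{-\nu}$ is a strictly convex minorant of $\beta$ that touches it at $\gamma$. This holds for every such $\gamma$, which proves the claim. ∎

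Let $w$ be Lipschitz on a half-line $[y_0,\infty)$. Let $\Omega(w)$ be the set of locally uniform limits on $\mathbb R$ of $w(y_n+\cdot)-w(y_n)$ with $y_n\to\infty$. It is nonempty, compact and invariant under the shifts $v\mapsto v(y+\cdot)-v(y)$. Let $\overline\alpha$ be the infimum of those $\nu$ for which
$$
w(y')-w(y)-\nu(y'-y),\qquad y'\ge y\ge y_0,
$$
is bounded above. Let $\underline\alpha\le\overline\alpha$ be the supremum of those $\nu$ for which it is bounded below. The next lemma is a form of the Pólya peak theorem of Drasin and Shea (1972).

**Lemma 2.** *For each $\gamma\in[\underline\alpha,\overline\alpha]$, there are $v^-,v^+\in\Omega(w)$ with $v^-(y)\le\gamma y\le v^+(y)$ for all $y\in\mathbb R$.*

*Proof.* After subtracting $\gamma y$, we may assume $\gamma=0$. By symmetry, it suffices to find $v^-$. Since $\overline\alpha>-1/n$ and $\underline\alpha<1/n$, there are $n<y_1<y_2<y_3<y_4$ with
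$$
w(y_2)-w(y_1)+\frac{y_2-y_1}{n}\ge n,\qquad w(y_4)-w(y_3)-\frac{y_4-y_3}{n}\le-n.
$$
Let $z_n$ maximize $w(y)-|y-y_2|/n$ on $[y_1,y_4]$. The maximum exceeds both endpoint values by at least $n$, so the distance from $z_n$ to both endpoints tends to infinity. Moreover, $w(z_n+y)-w(z_n)\le|y|/n$ whenever $z_n+y\in[y_1,y_4]$. Any subsequential limit is a suitable $v^-$. ∎

**Proof of Proposition 1.** The case of ES is immediate. For $g=U_+(t/\cdot)$, $x\ge0$ and $p\ge1$, we have $\int(g-x)_+^p=tE(X-x)_+^p$. We also use
$$
\int\phi g\le x\|\phi\|_1+\int\phi\,(g-x)_+ .\tag{7}
$$

Suppose that $x>0$ solves $x=\int(g-x)_+$. For the expectile weights, (7) gives $N(g)=x$, attained when $\kappa$ is the length of $\{g>x\}$. For the deviatile weights, (7) and the Cauchy–Schwarz inequality give
$$
N(g)^2=x^2+\int(g-x)_+^2=\min_{x'\ge0}\Big\{x'^2+\int(g-x')_+^2\Big\},
$$
attained when $\phi$ is proportional to $(g-x)_+$. For $g=s^{-\gamma}$, we find $x=(\gamma^{-1}-1)^{-\gamma}$ and, if $\gamma<1/2$, $\int(g-x)_+^2=2\gamma x^2/(1-2\gamma)$. Together with $N(1)=1$, this gives the claims about $\beta$ and $b$ in both rows.

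For $g=U_+(t/\cdot)$, the solution $x$ tends to infinity because $X$ is unbounded above. So does $e_\tau$. Since $E(X-x)_-^2\sim x^2$ as $x\to\infty$, substituting each of these two minimizers into the other problem gives $dev_\tau\sim N_t$. The expectile solves $e_\tau-EX=(t-2)E(X-e_\tau)_+$. Hence, for the expectile weights, $e_\tau=N_{t'}$ with $t'=(t-2)e_\tau/(e_\tau-EX)\sim t$, and (5) gives $e_\tau\sim N_t$.

For $HG_\tau$, the first-order condition forces the minimizer $x$ to tend to infinity. Once $x>0$, it says that $\phi=(g-x)_+^{p-1}/\|(g-x)_+\|_p^{p-1}$ has integral one. Then (7) and Hölder's inequality give $HG_\tau=N_t$. Finally,
$$
\|s^{-\gamma}1_{(0,1)}\|_p\le\beta(\gamma)\le1+\|s^{-\gamma}1_{(0,1)}\|_p,
$$
so $b=1/p$ and $\beta(b)=\infty$. ∎

**Proof of Theorem 1.** If $U\in\mathrm{RV}_\gamma$ with $\gamma<b$, then Potter's bounds and Lemma 1(a) give $N_t/U(t)\to\beta(\gamma)$. The bound on the number of solutions follows from Lemma 1(c).

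Now assume $N_t/U(t)\to c$. By (5), $w(y)=\log N_{e^y}$ is nondecreasing and Lipschitz for large $y$, so $\underline\alpha\ge0$. Let $\Omega=\Omega(w)$, and put $g_v(s)=e^{v(-\log s)}$ for $v\in\Omega$. If $v$ is the limit along $y_n=\log t_n$, then
$$
g_n(s):=\frac{U_+(t_n/s)}{U(t_n)}\to g_v(s),\qquad N(g_n)\to c .
$$

*Step 1: the two indices coincide.* Fatou's lemma gives $N(g_v)\le c$ for all $v\in\Omega$. Taking $v=v^+$ from Lemma 2 shows that $\beta\le c$ on $[\underline\alpha,\overline\alpha]$. Since $\beta>c$ on $[b,\infty)$, we obtain $\overline\alpha<b$.

Choose $\gamma_1\in(\overline\alpha,b)$. Then $g_n(s)\le Cs^{-\gamma_1}$ on $(0,1]$ for large $n$, and Lemma 1(a) gives
$$
N(g_v)=c\qquad\text{for all }v\in\Omega.\tag{8}
$$
Taking $v=v^-$ shows that $\beta\ge c$ on $[\underline\alpha,\overline\alpha]$. By Lemma 1(c), this interval is a single point $\gamma$, and $\beta(\gamma)=c$. The definition of the indices now gives
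$$
v(y)/y\to\gamma\quad\text{as }y\to\pm\infty,\qquad v\in\Omega.\tag{9}
$$

*Step 2: every limit is linear.* Fix $h\ne0$, and choose $v\in\Omega$ that maximizes $v(h)$. Put $M=v(h)$, and suppose that $M>\gamma h$. Let $g=g_v$ and $f(s)=g(e^{-h}s)$. Shift invariance of $\Omega$ gives $f\le e^Mg$. Together with (8), it also gives $N(f)=e^Mc$. Let $T$ be the functional of Lemma 1(b) for $f$. Then
$$
e^Mc=T(f)\le e^MT(g)\le e^MN(g)=e^Mc .
$$
Since $f(\infty)=g(\infty)$, it follows that
$$
\int\phi\,(e^Mg-f)=0,\qquad m(e^M-1)g(\infty)=0 .
$$

If $\gamma>0$, then $g(\infty)=0$ by (9). If $\gamma=0$, then $M>0$. In both cases $mg(\infty)=0$, so $\int\phi f=e^Mc>0$. As $\phi$ is nonincreasing, it is positive near zero, and hence $f=e^Mg$ near zero. This says that $v(y+h)-v(y)=M$ for all large $y$, which contradicts (9).

Thus $v(y+h)-v(y)\le\gamma h$ for all $v\in\Omega$ and all real $y,h$. Using both signs of $h$, we see that $\Omega$ consists of the single function $\gamma y$. Therefore $N_t$, and with it $U$, is regularly varying with index $\gamma$. ∎

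**Proof of Theorem 2.** Let $H(x)=-\log(1-2x)$.

*Step 1: profiles.* We claim that for every $\varepsilon>0$, there are smooth, compactly supported functions $v_0,\dots,v_n$ on $\mathbb R$ such that:

- (P1) $-1/3\le v_j'\le\varepsilon$ and $|v_j'(y+z)-v_j'(y)|\le\varepsilon(1+|z|)$;
- (P2) $v_0'=-1/4$ on $[-1,1]$, and $|v_n'|\le\varepsilon$;
- (P3) $|v_{j+1}+H(v_{j+1}')-v_j|\le\varepsilon$ for $j<n$.

Fix a smooth $\psi$ supported in $[-4,4]$, with $|\psi'|\le1$ and $\psi'=-1$ on $[-1,1]$. For an integer $K\ge4$, put
$$
\psi_i(y)=\tfrac14K^{i-1}\psi(y/K^i),\qquad w_i=\sum_{m=i+1}^K\psi_m\quad(0\le i\le K).
$$
We have $|\psi_m'|\le1/(4K)$, and at each point at most one $\psi_m'$ is positive. Hence $-1/4\le w_i'\le1/(4K)$. Also $w_i''=O(K^{-i-2})$, uniformly.

Start from $v_0=w_0$ and run stages $i=1,\dots,K$. Stage $i$ consists of $K^i$ steps of the recursion
$$
v_{j+1}=v_j-H(w_i')-K^{-i}\psi_i .
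$$
Throughout stage $i$, including its two ends,
$$
v_j=w_i+\theta\psi_i-\sum_{m\le i}n_mH(w_m'),\qquad 0\le\theta\le1,\quad0\le n_m\le K^m .
$$
The derivative of the sum is $\sum_{m\le i}O(K^{-2})=O(1/K)$. Thus $v_j'=w_i'+O(1/K)$. Since $K^{-i}\psi_i=O(1/K)$ and $w_K=0$, properties (P1)–(P3) hold for large $K$.

*Step 2: the distribution and the norm.* We build a continuous function $V$ on $[0,\infty)$ with $V(0)=0$. It is constant on each gap outside a sequence of blocks $I_1,I_2,\dots$.

For block $k$, take the profiles $v_0,\dots,v_n$ for $\varepsilon_k=4^{-k-1}$. Choose $D_k\ge4(1+\max_j\|v_j\|_\infty)$ so large that:

- $D_k-1$ exceeds the oscillation of the part of $V$ already constructed;
- $s_k=D_k/\varepsilon_k$ exceeds $s_{k-1}$, where $s_0=D_0=0$;
- all the profiles are supported in $(-s_k/4,s_k/4)$.

After a gap of length $2s_k$, let $I_k$ consist of $n+1$ consecutive cells of length $s_k$, numbered from $0$. On $I_k$, let $V$ be a linear function of slope $\varepsilon_k$ plus the profile $v_j$ centred in cell $j$, for each $j$. We write $V'$ for the right derivative. Then $-1/3\le V'\le1/8$, $H(V')\le1$ and $\limsup_{y\to\infty}V'(y)\le0$. Moreover, $V'(y+z)-V'(y)\to0$ as $y\to\infty$, locally uniformly in $z$.

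Define
$$
U(e^y)=e^{y/2+V(y)},\qquad N(g)=\tfrac12\sup_{k\ge0}\,e^{s_k/2-D_k}\int_0^{e^{-s_k}}g(s)\,ds .
$$
The function $U$ is continuous and increasing. It is not regularly varying, because $V(y+1)-V(y)$ has the limit points $0$ and $-1/4$. For $\gamma<1$,
$$
\beta(\gamma)=\frac1{2(1-\gamma)}\sup_{k\ge0}e^{(\gamma-1/2)s_k-D_k}.
$$
Since $s_k\to\infty$ and $D_k/s_k\to0$, we have $b=1/2$ and $\beta(b)=1$.

*Step 3: the ratio.* By dominated convergence,
$$
\tfrac12\int_0^\infty e^{-z/2+V(y+z)-V(y)}dz=e^{H(V'(y))}+o(1).
$$
Hence, with $t=e^y$, we have $\log(N_t/U(t))=\sup_{k\ge0}\Delta_k(y)+o(1)$, where
$$
\Delta_k(y)=V(y+s_k)-V(y)+H(V'(y+s_k))-D_k .
$$
For $k\ge1$, there are four cases.

1. Both $y$ and $y+s_k$ lie before $I_k$. Then $\Delta_k\le0$ by the choice of $D_k$.
2. Both lie after $I_k$. There $V'\le2\varepsilon_{k+1}=\varepsilon_k/2$, so $\Delta_k\le1-D_k/2\le0$.
3. Both lie in $I_k$. The linear part gains exactly $D_k$, so $\Delta_k=O(\varepsilon_k)$ by (P3).
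4. Exactly one lies in $I_k$, so the other lies in an adjacent gap. If the former is in the middle half of its cell, then the linear part gains at most $3D_k/4$, and $\Delta_k\le0$. Otherwise no profile contributes, and $\Delta_k\le H(\varepsilon_k)$.

For fixed $k$, the last two cases occur only for bounded $y$. Also $\Delta_0=H(V')\le o(1)$. Thus $\sup_k\Delta_k(y)\le o(1)$.

For the lower bound, use case 3 when $y$ lies in a cell of $I_k$ other than the last. For all other $y$, we have $V'(y)=o(1)$ by (P2), so $\Delta_0(y)=o(1)$. Hence $N_t/U(t)\to1$. ∎

We now prepare the proofs of Theorems 3 and 4. By (6), pointwise limits of elements of $\Phi$ are again probability densities. We add them to $\Phi$, which leaves $\mathcal R$ unchanged by Fatou's lemma. Under $E_\phi$, let $\xi$ have density $\phi(e^{-z})e^{-z}$ on $(0,\infty)$, and write $\mathcal E=\sup_{\phi\in\Phi}E_\phi$. We need three facts.

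- (F1) There is $z_0$ such that, for every $\phi$, the density of $\xi$ is at least $e^{-z}/2$ on $[z_0,\infty)$. Indeed, (6) gives $z_0$ with $\int_{e^{-z_0}}^1\phi\ge1/2$, and then $\phi(e^{-z_0})\ge1/2$.
- (F2) Let $f_n$ be nondecreasing on $[0,\infty)$, with $|f_n(z)|\le Ce^{\gamma_1z}$ for some $\gamma_1\in[0,b)$. If $f_n$ converges pointwise to a continuous $f$, then $\mathcal Ef_n(\xi)\to\mathcal Ef(\xi)$, and the last supremum is attained. This is Lemma 1 for $g(s)=(f(-\log s)-f(0))1_{(0,1)}(s)$.
- (F3) For $\nu<b$, define $\ell(\nu)\in(0,\infty)$ by $\Psi_\nu(\ell(\nu))=\mathcal E\Psi_\nu(\xi)$. Then $\Lambda(\nu)=e^{-\ell(\nu)}$ and $\ell(\nu)=\max_\phi\nu^{-1}\log E_\phi e^{\nu\xi}$, read as $\max_\phi E_\phi\xi$ at $\nu=0$. Each term increases strictly in $\nu$ by Jensen's inequality, and so does the maximum. The function $\ell$ is continuous because $\mathcal E\Psi_\nu(\xi)$ is finite and convex in $\nu$.

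Fix $\gamma<b$ and $\gamma_1\in(\max(\gamma,0),b)$. Write
$$
\ell=\ell(\gamma),\qquad u(y)=U(e^y),\qquad r(y)=\mathcal Eu(y+\xi),\qquad J=-\log\overline F .
$$
Then $r(y)=\mathcal R_\tau(X)$ for $t=e^y$, and $u(z)\le x$ if and only if $z\le J(x)$. So (3) says that $J(r(y))-y\to\ell$. Equivalently, for every $\varepsilon>0$ and all large $y$,
$$
u(y+\ell-\varepsilon)\le r(y)<u(y+\ell+\varepsilon).\tag{10}
$$

**Lemma 3.** *Suppose that for every $M>0$ and $\ell'>\ell$,*
$$
\mathcal Eu(y+\xi\wedge M)\le u(y+\ell')\quad\text{for all large }y.\tag{11}
$$
*Then there are $C,L>0$ such that, for all large $y$ and all $z\ge0$,*
$$
u(y+z)-u(y)\le Ce^{\gamma_1z}\big(u(y+L)-u(y)\big).\tag{12}
$$

*Proof.* Since $\ell(\gamma_1)>\ell$, we can choose $\phi$, $M$ and $\ell'>\ell$ such that $\zeta=\xi\wedge M-\ell'$ satisfies $E_\phi e^{\gamma_1\zeta}>1$. Put $L=\ell'+1$. It suffices to treat $z>L$.

Start a random walk $S_j$ at $L$, with steps distributed as $\zeta$, and stop it when it leaves $(\ell',z)$. It stops almost surely, in $[0,\ell']\cup[z,z+M]$. Let $p$ be the probability that it stops in the upper interval. The stopped process $e^{\gamma_1S_j}$ is a bounded submartingale. By (11), the stopped process $u(y+S_j)-u(y)$ is a bounded nonnegative supermartingale. Therefore
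$$
e^{\gamma_1L}\le e^{\gamma_1\ell'}+p\,e^{\gamma_1(z+M)},\qquad p\,\big(u(y+z)-u(y)\big)\le u(y+L)-u(y).
$$
Eliminating $p$ gives (12). ∎

**Proof of Theorem 3.** The claims about $\Lambda$ are in (F3).

Let $F\in\mathrm{MDA}(\gamma)$. The ratio of consecutive unit increments of $u$ tends to $e^\gamma$, so summing increments gives (12) with $L=1$. By (F2), $(r(y)-u(y))/a_0(e^y)\to\Psi_\gamma(\ell)$. Since $\Psi_\gamma$ is strictly increasing, (10) follows.

Conversely, assume (10). Then (11) holds, and hence so does (12).

*Step 1: compactness.* Put $a(y)=r(y)-u(y)$. By (10), $u$ is not eventually constant, so $0<a(y)<\infty$ for large $y$. The change of variable behind (5) gives $r(y+h)-u(y)\le e^ha(y)$ for $h\ge0$. Thus
$$
0\le r(y+h)-r(y)\le(e^h-1)a(y),\qquad a(y+h)\le e^ha(y).\tag{13}
$$

For a bound in the other direction, choose $\nu<\min(\gamma,0)$ and $\delta>0$ with $\ell-3\delta>\ell(\nu)$. Since $E_\phi e^{\nu\xi}\ge e^{\nu\ell(\nu)}$, every $\phi$ gives the event $\{\xi\le\ell-3\delta\}$ probability at least
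$$
p_0=e^{\nu\ell(\nu)}-e^{\nu(\ell-3\delta)}>0 .
$$
With $z=y+\ell-\delta$, monotonicity gives
$$
u(y+\xi)\le u(z+\xi)-\big(u(z)-u(z-2\delta)\big)1\{\xi\le\ell-3\delta\}.
$$
Together with (10), this yields $u(z)\le r(y)\le r(z)-p_0(u(z)-u(z-2\delta))$. Hence, for large $z$,
$$
a(z-h)\le r(z)-u(z-2\delta)\le(1+1/p_0)\,a(z),\qquad0\le h\le2\delta.\tag{14}
$$

By (13) and (14), the ratio $a(y+z)/a(y)$ stays bounded away from $0$ and $\infty$ for $z$ in compact sets. It follows that the functions
$$
V_y(z)=\frac{r(y+z)-r(y)}{a(y)}
$$
are uniformly Lipschitz on each compact set for large $y$. Let $\Omega$ be the compact set of their locally uniform limits as $y\to\infty$.

*Step 2: the limit equation.* If $V_{y_n}\to V$, then (10) gives
$$
\frac{u(y_n+z)-r(y_n)}{a(y_n)}\to V(z-\ell),\qquad\frac{a(y_n+z)}{a(y_n)}\to V(z)-V(z-\ell)>0.\tag{15}
$$
So $V(0)=0$ and $V(-\ell)=-1$, and $\Omega$ is invariant under the maps
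$$
V\mapsto\frac{V(z+\cdot)-V(z)}{V(z)-V(z-\ell)}.
$$
Since $u(y+L)-u(y)\le e^La(y)$, the bound (12) allows us to apply (F2). We obtain
$$
V(z)=\max_{\phi\in\Phi}E_\phi V(z-\ell+\xi),\qquad z\in\mathbb R,\quad V\in\Omega.\tag{16}
$$

Each $V$ is strictly increasing. Indeed, for $h>0$ and $\phi$ optimal at $z$,
$$
V(z+h)-V(z)\ge E_\phi\big[V(z+h-\ell+\xi)-V(z-\ell+\xi)\big],
$$
which is positive by (F1), since $V$ is not eventually constant.

*Step 3: a lower bound on the growth of increments.* Fix $h>0$. Let $\theta=e^{\kappa h}$ be the minimum of $-V(h)/V(-h)$ over $\Omega$, and let $V$ attain it. By the invariance of $\Omega$, the function
$$
D(z)=V(z+h)+\theta V(z-h)-(1+\theta)V(z)
$$
is nonnegative, and $D(0)=0$. Take $\phi$ optimal in (16) at $z=0$, and use it as a competitor at $z=\pm h$. This gives $0=D(0)\ge E_\phi D(\xi-\ell)$. By (F1), $D$ vanishes on a half-line. Hence $V(z+h)-V(z)=O(e^{\kappa z})$ as $z\to\infty$.

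We claim that $\kappa\ge\gamma$. Otherwise, choose $\nu\in(\kappa,\gamma)$ and put $W=V-B\Psi_\nu$, with $B>0$ so small that $W(2\ell)>V(\ell)$. Then $W(2\ell)$ exceeds all values of $W$ on $[0,\ell]$, and $W(z+h)<W(z)$ for all large $z$. So $W$ attains its maximum over $[0,\infty)$ at some $z>\ell$. At this point,
$$
V(z-\ell+\xi)-V(z)\le Be^{\nu(z-\ell)}\big(\Psi_\nu(\xi)-\Psi_\nu(\ell)\big).
$$
Applying $\mathcal E$ and (16) gives $\ell(\nu)\ge\ell$, which contradicts (F3). We have proved that, for all $V\in\Omega$, $z\in\mathbb R$ and $h>0$,
$$
V(z+h)-V(z)\ge e^{\gamma h}\big(V(z)-V(z-h)\big).\tag{17}
$$

*Step 4: identification.* Let $V\in\Omega$. By (17), the linear interpolant of $V\circ\Psi_\gamma^{-1}$ on the grid $\Psi_\gamma(h\mathbb Z)$ is convex. Letting $h\to0$ shows that $V\circ\Psi_\gamma^{-1}$ is convex.

Let $\phi$ attain $\mathcal E\Psi_\gamma(\xi)$. For every $z$,
$$
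E_\phi\Psi_\gamma(z-\ell+\xi)=\Psi_\gamma(z),\qquad E_\phi V(z-\ell+\xi)\le V(z).
$$
Thus equality holds in Jensen's inequality. By (F1), $V$ is an affine function of $\Psi_\gamma$ on $[z-\ell+z_0,\infty)$. Since $z$ is arbitrary, this holds on $\mathbb R$. The values $V(0)=0$ and $V(-\ell)=-1$ now determine $V$, and (15) gives
$$
\frac{u(y+z)-u(y)}{a(y)}\to\frac{\Psi_\gamma(z)}{\Psi_\gamma(\ell)},\qquad y\to\infty .
$$
Hence $F\in\mathrm{MDA}(\gamma)$. ∎

For the last two proofs, write $X_i=u(Z_i)$ with $Z_i$ i.i.d. standard exponential, and put $y_n=\log(n/k)$. By (4), $y_n\to\infty$ and $y_{n+1}-y_n\to0$. So, for each $\varepsilon>0$, every sufficiently remote interval of length $\varepsilon$ contains some $y_n$. Chebyshev's inequality gives
$$
\frac1k\#\{i\le n:Z_i>y_n+z\}\to e^{-z}\quad\text{in probability},\qquad z\in\mathbb R.\tag{18}
$$

**Proof of Corollary 2.** By (18), $Z_{n-k,n}-y_n\to0$ in probability. Sufficiency then follows from Corollary 1.

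For necessity, let $t_n=n/k$ and $\varepsilon>0$. Consistency and Proposition 1 give, for large $n$,
$$
cU(t_ne^{-\varepsilon})\le e^\varepsilon N_{t_n},\qquad cU(t_ne^\varepsilon)\ge e^{-\varepsilon}N_{t_n}.
$$
For large $t$, use the first inequality with $t_n\in[te^\varepsilon,te^{2\varepsilon}]$ and the second with $t_n\in[te^{-2\varepsilon},te^{-\varepsilon}]$. By (5), $e^{-3\varepsilon}\le cU(t)/N_t\le e^{3\varepsilon}$. Thus $N_t/U(t)\to c$, and Theorem 1 applies. ∎

**Proof of Theorem 4.** By (18) and monotonicity, $\widehat\lambda_n\to e^{-\ell}$ in probability if and only if
$$
J(\widehat{\mathcal R}_n)-y_n\to\ell\quad\text{in probability}.\tag{19}
$$
In view of Theorem 3, it suffices to show that (19) and (10) are equivalent. We have
$$
\widehat{\mathcal R}_n=\mathcal Eu\big(y_n+\sigma_n(\xi)\big),\qquad\sigma_n(z)=Z_{n-\lceil ke^{-z}\rceil+1,n}-y_n,
$$
where $\mathcal E$ acts on $\xi$ only. The function $\sigma_n$ is nondecreasing. By (18), $\sigma_n(z)\to z$ in probability, uniformly on bounded subsets of $[0,\infty)$.

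By a theorem of Daniels (1945), for $K>0$, the order statistics $W_{i,n}$ of a uniform sample satisfy $W_{i,n}\ge e^{-K}i/n$ for all $i$ with probability $1-e^{-K}$. Hence, for any $\varepsilon,M,K>0$, the event
$$
|\sigma_n(z)-z|\le\varepsilon\ \text{ on }[0,M],\qquad\sigma_n(z)\le z+K\ \text{ on }[0,\infty)\tag{20}
$$
has probability at least $1-e^{-K}-o(1)$.

*Step 1: either condition implies (12).* For (10), this was noted above. Under (19), for large $n$ we have, with positive probability,
$$
\mathcal Eu(y_n-\varepsilon+\xi\wedge M)\le\widehat{\mathcal R}_n<u(y_n+\ell+\varepsilon).
$$
The outer terms are deterministic. Choosing $y_n\in[y+\varepsilon,y+2\varepsilon]$ gives (11) with $\ell'=\ell+3\varepsilon$, and Lemma 3 applies.

*Step 2: comparison with the population value.* We show that (12) implies, for $0<\varepsilon\le1/2$,
$$
\Pr\big(r(y_n-2\varepsilon)\le\widehat{\mathcal R}_n\le r(y_n+2\varepsilon)\big)\to1.\tag{21}
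$$
Write $y=y_n$, $z_1=z_0+1$ and $d=u(y+z_1+L)-u(y+z_1)$. Assume (20) with $K\ge1$ and $M\ge z_1+L+1$, and consider
$$
A^+=u(y+\xi+2\varepsilon)-u(y+\sigma_n(\xi)),\qquad A^-=u(y+\sigma_n(\xi))-u(y+\xi-2\varepsilon).
$$

On $\{\xi\le M\}$, we have
$$
A^+\ge u(y+\xi+2\varepsilon)-u(y+\xi+\varepsilon),\qquad A^-\ge u(y+\xi-\varepsilon)-u(y+\xi-2\varepsilon).
$$
Both lower bounds are nonnegative, and each has Lebesgue integral at least $\varepsilon d$ over $\xi\in[z_0,z_1+L+1]$. By (F1),
$$
E_\phi[A^\pm;\,\xi\le M]\ge c_0\varepsilon d,\qquad c_0=\tfrac12e^{-(z_1+L+1)} .
$$

On $\{\xi>M\}$, all the arguments of $u$ lie in $[y+z_1,\,y+\xi+K]$. So (12) gives $|A^\pm|\le Ce^{\gamma_1(\xi+K)}d$. By (6), we can choose $M$, independently of $n$ and $\phi$, so that $E_\phi[|A^\pm|;\,\xi>M]\le c_0\varepsilon d$.

Therefore $E_\phi A^\pm\ge0$ for every $\phi$. Taking suprema gives the two inequalities in (21) on the event (20). Since $K$ is arbitrary, (21) follows.

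*Step 3: conclusion.* By (21), condition (10) implies (19). Conversely, (19) and (21) give, for large $n$,
$$
J(r(y_n-2\varepsilon))\le y_n+\ell+\varepsilon,\qquad J(r(y_n+2\varepsilon))\ge y_n+\ell-\varepsilon .
$$
Since $J\circ r$ is nondecreasing and $y_{n+1}-y_n\to0$, we obtain $J(r(y))-y\to\ell$, which is (10). ∎
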